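# Differentially Private Safe Control: Exact Limits for Small δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private controllers usually add Gaussian noise, which suits average costs but not hard constraints. This paper determines which constraints can be enforced while each agent's infinite state trajectory remains $(\epsilon_i,\delta)$-private under $\ell_2$ adjacency of radius $b_i$. The answer holds as $\delta\to0$ with $\epsilon_i$ and $r_i=2b_i\ln(1/\delta)/\epsilon_i$ fixed, and is exact up to an arbitrarily small change in the $r_i$.

We consider nonlinear systems with continuous dynamics and compact input and disturbance sets. They repeat a finite mission forever, and each mission must be safe regardless of earlier sensor readings. With an untrusted cloud and no secrets shared among agents, safety with probability one is achievable exactly when a non-private controller tolerates all measurement errors with $\max_i\|e_i\|/r_i<1$. With a trusted cloud, the error set becomes $\sum_i\|e_i\|/r_i<1$. We also find the error set for every failure probability $\delta^\alpha$. The impossibility results cover nonlinear mechanisms with unlimited memory. For linear agents with symmetric convex disturbance sets, unconstrained inputs, and independently actuated output constraints, we compute the optimal safety margin in uninterrupted operation.

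## I. Introduction

Power grids and robot teams coordinate by sharing data that can be sensitive. They also have constraints, such as line limits and separation distances, that must hold at all times. Privacy requires a coordinator to be uncertain about agents' states, while safety limits how uncertain it can be.

Differential privacy for trajectories was introduced by Le Ny and Pappas [1]. Yazdani, Jones, Leahy, and Hale [2], building on [3], used it for multi-agent LQ control through an untrusted cloud, and computed the cost of adding Gaussian noise. Related analyses treat trusted aggregators [4] and dynamic games [5]. A footnote in [2] notes that privacy can interfere with safety and suggests an additional low-level controller. A constraint that couples several agents, however, must be enforced using the information those agents share. This raises a question about all mechanisms at once: which constraints are compatible with a given level of privacy?

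We answer it for small $\delta$ by an equivalence with a deterministic robust control problem.

*Contributions:* The following hold as $\delta\to0$ with $\epsilon_i$ and $r_i=2b_i\ln(1/\delta)/\epsilon_i$ fixed.

1. Every private protocol, when repeatedly probed with random readings, eventually obeys the likelihood bounds of the Gaussian mechanism out to distance $r_i$. (*Sec. V*)
2. For repeated missions of a nonlinear system, each required to be safe regardless of earlier readings, private safe control is equivalent to robust control, up to an arbitrarily small dilation of the error set. We identify this set for each failure exponent and for both trusted and untrusted clouds. (*Sec. VI*)
3. For linear agents with an untrusted cloud and independently actuated constraints, we find the optimal margin in uninterrupted operation. Above it, violations can be prevented forever. Below it, some disturbance causes infinitely many violations with probability tending to one. (*Sec. VII*)

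Bounded privacy noise has been used in interval observers [6], set-based estimation [7], funnel control [8], and static constrained optimization [9]. The works [6]–[8] design particular mechanisms. For one scalar release, truncated Laplace noise [10] has radius asymptotic to $r_i/2$. Our converse shows that an infinite sequence of releases requires twice this radius. Dagan and Kur [11] obtained order-optimal bounded noise for finitely many queries under $\ell_\infty$ sensitivity, and our constructions use their idea of a density that vanishes smoothly. Sharp Gaussian optimality results in high dimension [12], [13] concern the mean-square error of additive noise. Equivalences between privacy and robustness to corrupted samples are known in static estimation [14], [15]. To our knowledge, no earlier work gives matching limits for constrained feedback control over all private mechanisms.

*Organization:* Section II reviews privacy, and Section III states the problem. Section IV constructs protocols, and Section V bounds what any protocol reveals. Section VI gives the main theorem, and Section VII treats linear systems. Section VIII works an example, and Section IX concludes.

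## II. Review of Differential Privacy

We write $[N]=\{1,\dots,N\}$, $a_+=\max\{a,0\}$, and $\Lambda=\ln(1/\delta)$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the $\ell_2$ norm of a sequence. All maps are Borel, and all spaces are standard Borel.

**Definition 1** (*Trajectory privacy* [1], [2]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private with adjacency parameter $b$ if
$$\mathbb P[\mathcal M(x)\in S]\le e^{\epsilon}\,\mathbb P[\mathcal M(x+v)\in S]+\delta$$
for all trajectories $x$, all $\|v\|\le b$, and all events $S$.

The Gaussian mechanism of [1], [2] meets this definition by adding white noise. Its standard deviation is asymptotic to $b\sqrt{2\Lambda}/\epsilon$ as $\delta\to0$.

## III. Problem Formulation

### A. Missions

Agent $i\in[N]$ has state $x_i(k)\in\mathbb R^{n_i}$, and $n=\sum_in_i$. During a *mission* of length $L$, the joint state obeys
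$$x(k+1)=f(x(k),u(k),w(k)),\qquad k=0,\dots,L-1,$$
with $u(k)\in\mathcal U$. The *scenario* $\omega=(x(0),w(0),\dots,w(L-1))$ lies in a set $\Omega$. The mission *fails* if $(x(0),\dots,x(L),u(0),\dots,u(L-1))\notin\mathcal S$.

**Assumption 1.** The map $f$ is continuous, $\mathcal U$ and $\Omega$ are nonempty compact subsets of Euclidean spaces, and $\mathcal S$ is closed.

This allows coupled dynamics, input limits, and nonconvex constraints. Missions run one after another forever. If $\mathcal S$ requires $x(L)$ to be an admissible initial state, successful missions concatenate into one safe infinite trajectory.

**Definition 2** (*Robustness*). Let $\mathcal E\subset\mathbb R^{nL}$. The mission is *$\mathcal E$-robust* if some controller $u(k)=\pi_k(\tilde y(0),\dots,\tilde y(k))$, fed $\tilde y(k)=x(k)+e(k)$, succeeds for all $\omega\in\Omega$ and $e\in\mathcal E$.

We write $e_i\in\mathbb R^{n_iL}$ for agent $i$'s part of $e$.

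### B. Differentially Private Information Sharing

At time $k$, a *protocol* receives sensor readings $y(k)=(y_1(k),\dots,y_N(k))$, which normally equal the states. It draws a message $z(k)$ and then an input $u(k)$. The sequence of messages and inputs is the *transcript*. Each input is drawn from a kernel that depends only on the preceding transcript. There are two models for the messages.

- *Trusted cloud:* $z(k)$ is drawn from any kernel given all readings so far and the past transcript.
- *Untrusted cloud:* $z(k)=(z_1(k),\dots,z_N(k))$ has conditionally independent components. Agent $i$ draws $z_i(k)$ from any kernel given its own readings so far and the past transcript.

Private memory and randomness are absorbed into the kernels by conditioning. The untrusted model contains the state-sharing architecture of [2]. It excludes secrets shared among agents.

In feedback, readings depend on earlier messages. An *environment* $y$ specifies each $y(k)$ as a function of the transcript before time $k$. Let $\mathbb P_y$ be the resulting law of the infinite transcript.

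**Definition 3** (*Privacy in feedback*). A protocol is *private* if
$$\mathbb P_y(S)\le e^{\epsilon_i}\mathbb P_{y+v}(S)+\delta$$
for every environment $y$, event $S$, agent $i$, and fixed sequence $v$ that affects only agent $i$ and has $\|v\|\le b_i$.

Adding independent noise that satisfies Definition 1 also satisfies Definition 3. Indeed, fix the other agents' noise and the cloud's randomness. The transcript under $y$ is then a function of agent $i$'s noise $e_i$, and the transcript under $y+v$ is the same function of $e_i+v$. Our impossibility results also apply to the stronger notion in which $v$ is chosen adaptively (cf. [17]). We do not claim that notion for our constructions.

Iterating Definition 3 gives *group privacy* [16]. If $\|v_i\|\le k_ib_i$ for integers $k_i$, then
$$\mathbb P_y(S)\le e^{\bar\epsilon}\,\mathbb P_{y+v}(S)+\Big(\sum_ik_i\Big)e^{\bar\epsilon}\delta,\qquad \bar\epsilon=\sum_ik_i\epsilon_i.\tag{1}$$
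By conditioning, $y$, $v$, and $S$ may depend on randomness independent of the protocol's own.

The *risk* of a protocol is the supremum of the probability that mission $j$ fails. The supremum is over $j$, over $\omega\in\Omega$, and over environments whose readings during mission $j$ are the true states under $\omega$. Earlier readings are unrestricted, so a sensor fault in one mission does not cancel the guarantee for later ones.

**Problem 1.** Fix $\epsilon_i,r_i>0$ and $\alpha\in(0,\infty]$, and set
$$b_i=\frac{\epsilon_ir_i}{2\Lambda}.\tag{2}$$
For small $\delta$, decide whether a private protocol with risk at most $\delta^\alpha$ exists, where $\delta^\infty=0$.

All limits below use the scaling (2).

## IV. Private Safe Control

Gaussian input perturbation has zero risk only when feedback is unnecessary. Its transcript laws in the first mission are mutually absolutely continuous across scenarios. Zero risk therefore yields one input sequence that succeeds on a countable dense subset of $\Omega$, and hence on all of $\Omega$. We use bounded noise instead.

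**Lemma 1** (*Tapered Gaussian noise*). Let $\epsilon,b>0$, $\delta\in(0,1/2)$, and $d,L\in\mathbb N$. Set
$$\sigma=b\max\Big\{1,\frac{\sqrt{2\ln(2/\delta)}+3/2}{\epsilon}\Big\},\qquad R=\sigma\Big(\sqrt{dL}+\sqrt{2\ln(200L^2/\delta)}+2\Big).$$
Let the *windows* be either consecutive disjoint blocks of $L$ times, or all intervals of $L$ times. There is an infinite random sequence $e(k)\in\mathbb R^d$ such that:

(i) $x\mapsto x+e$ satisfies Definition 1.

(ii) Almost surely, the restriction of $e$ to each window $W$ satisfies $\|e_W\|\le R$.

(iii) The $e(k)$ are centered and uncorrelated, with covariance at most $\sigma^2I$. Each $\|e_W\|$ is stochastically dominated by the norm of an $\mathcal N(0,\sigma^2I_{dL})$ vector.

For disjoint windows, the blocks are i.i.d.

*Proof:* See the appendix. ∎

Under (2), agent $i$'s parameters satisfy $R_i\to r_i$ and $\sigma_i\sqrt{2\Lambda}\to r_i$. By (iii), substituting this noise for Gaussian noise of variance $\sigma_i^2$ in a linear controller cannot increase its LQ cost.

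**Algorithm 1** (*Untrusted cloud*). The public data include a robust controller $\pi$.

1. At the start of each mission, agent $i$ draws a fresh block $e_i$ from Lemma 1.
2. At step $k$ of the mission, it sends $z_i(k)=y_i(k)+e_i(k)$.
3. The cloud returns $u(k)=\pi_k(z(0),\dots,z(k))$.

A trusted cloud can shape the noise jointly across agents, using the next lemma.

**Lemma 2.** Fix a norm $|\cdot|_*$ on $\mathbb R^d$, $\epsilon>0$, and $\eta\in(0,1/2)$. Let $e^1,e^2,\dots$ be i.i.d. with density proportional to $\delta^{\varphi^2}\chi^2$, where
$$\varphi(e)=(|e|_*-\eta)_+,\qquad \chi(e)=\min\{1,(1+3\eta-|e|_*)_+/\eta\}.$$
For all small $\delta$, we have $\mathbb P[(e^j)\in S]\le e^\epsilon\,\mathbb P[(e^j+v^j)\in S]+\delta$ for all $S$ whenever $\sum_j|v^j|_*^2\le(1-\eta)(\epsilon/2\Lambda)^2$.

*Proof:* See the appendix. ∎

## V. Quantifying What Any Private Protocol Reveals

We test a protocol with the following *probing experiment*. Let $m=\lceil\Lambda^2\rceil$ and $\mathbb T=\{0,1/m,\dots,1\}$. Fix successive disjoint intervals of $L$ times, called *episodes*. Draw i.i.d. variables $c_j$ and, independently, i.i.d. uniform *labels* $t_j\in\mathbb T^N$. Each $c_j$ determines directions $\xi_{j,i}\in\mathbb R^{n_iL}$.

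The *history* $H_j$ consists of the transcript before episode $j$ and all earlier $c_{j'}$ and $t_{j'}$. During episode $j$, the readings are
$$y_i=y_i^0+t_{j,i}\,\xi_{j,i},$$
where $y^0(k)$ is any function of $H_j$, $c_j$, and the transcript before $k$. Outside episodes, readings are any functions of the past transcript and of the variables and labels of earlier episodes.

Let $P_j^t$ be the law of the transcript of episode $j$, given $H_j$, $c_j$, and $t_j=t$. With $\mathbf 1=(1,\dots,1)$, define
$$\theta_j=\sup_F\big[P_j^{0}(F)-\delta^{-\gamma}P_j^{\mathbf 1}(F)\big],\qquad G_j=\{\|\xi_{j,i}\|\le\rho_ir_i\text{ for all }i\}.$$

**Theorem 1.** Fix $\rho_i>0$ and a real $\gamma$ such that either

- the cloud is untrusted, $\max_i\rho_i<1$, and $\gamma>\sum_i\rho_i^2$; or
- the cloud is trusted, $\sum_i\rho_i<1$, and $\gamma>(\sum_i\rho_i)^2$.

There are $\eta_0,\delta_0>0$, depending only on $\gamma$ and $(\epsilon_i,\rho_i)_{i\in[N]}$, such that for $\delta<\delta_0$, every private protocol and every probing experiment satisfy
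$$\limsup_{j\to\infty}\mathbb E[\theta_j1_{G_j}]\le\delta^{\eta_0}.$$

*Proof:* See the appendix. ∎

For one agent and readings at distance $\rho r$, group privacy gives a likelihood factor of order $\delta^{-2\rho}$, and is vacuous for $\rho\ge1/2$. Theorem 1 gives essentially $\delta^{-\rho^2}$ for all $\rho<1$. This quadratic exponent is characteristic of concentrated differential privacy [18], which $(\epsilon,\delta)$-privacy does not imply for a single release.

The improvement arises because one $\ell_2$ perturbation can be divided among several episodes. A test then looks for a rare event in each, subject to their joint probability exceeding $\delta$. Selecting these events is a bin packing problem. Solving it produces the constant $2$ in (2).

## VI. The Tradeoff Between Privacy and Safety

Define the error sets
$$\mathcal E^{\rm un}_\alpha=\Big\{e:\ \max_i\frac{\|e_i\|}{r_i}<1,\ \ \sum_i\frac{\|e_i\|^2}{r_i^2}<\alpha\Big\},\qquad
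\mathcal E^{\rm tr}_\alpha=\Big\{e:\ \sum_i\frac{\|e_i\|}{r_i}<\min\{1,\sqrt\alpha\}\Big\}.$$

**Theorem 2** (*Main result*). Let Assumption 1 and (2) hold, and fix $\alpha\in(0,\infty]$. Let $\mathcal E=\mathcal E^{\rm un}_\alpha$ for an untrusted cloud, and $\mathcal E=\mathcal E^{\rm tr}_\alpha$ for a trusted cloud.

(a) If the mission is $\lambda\mathcal E$-robust for some $\lambda>1$, then for all small $\delta$ some private protocol has risk at most $\delta^\alpha$.

(b) If the mission is not $\mathcal E$-robust, then for all small $\delta$ every private protocol has risk greater than $\delta^\alpha$.

*Proof:* See the appendix. ∎

Theorem 2 gives a rule for calibrating privacy.

**Corollary 1.** Let Assumption 1 hold and let all agents use the same $\epsilon$ and $b$. Let $r^*$ be the supremum of those $r$ for which the mission is robust to $\{\max_i\|e_i\|<r\}$ (untrusted) or to $\{\sum_i\|e_i\|<r\}$ (trusted). Suppose $0<r^*<\infty$. The infimum $\delta^*$ of the values of $\delta$ that permit zero risk satisfies
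$$\ln\frac1{\delta^*}=(1+o(1))\,\frac{\epsilon\,r^*}{2b}\qquad\text{as }b\to0\text{ with }\epsilon\text{ fixed}.$$

*Proof:* Apply Theorem 2 with $\alpha=\infty$ and $\delta=e^{-\epsilon r/(2b)}$, for $r$ on either side of $r^*$. Feasibility is monotone in $\delta$. ∎

The untrusted model has two transition points. For $\alpha\le1$, the set $\mathcal E_\alpha^{\rm un}$ is an ellipsoid. The Gaussian noise of [2] leaves $\lambda\mathcal E_\alpha^{\rm un}$ with probability $\delta^{\lambda^2\alpha+o(1)}$, so it already attains the limit for every mission. For $\alpha\ge N$, the set no longer depends on $\alpha$. Thus zero risk asymptotically requires no more robustness than risk $\delta^N$.

The requirement that safety survive earlier sensor faults affects the zero-risk radius by at most a factor of two. Suppose the mission is not $\frac12\mathcal E_\infty$-robust. Then, for small $\delta$, every private protocol fails with positive probability already in the first mission, for some scenario. This is shown at the end of the proof of Theorem 2.

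## VII. The Safety Margin Required by Privacy

For the linear agents of [2], we can remove both missions and sensor faults. Let
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k),\qquad x_i(0)=0,\qquad w_i(k)\in\mathcal W_i,$$
and let $A$ and $B$ be the corresponding block diagonal matrices. Readings always equal the true states. We require
$$|h_p^Tx(k)|\le\bar h_p\qquad\text{for all }k\ge0\text{ and }p\in[P].\tag{3}$$

**Assumption 2.** Each $\mathcal W_i$ is compact, convex, symmetric about $0$, and has nonempty interior. Inputs are unconstrained. For each $p$ there is a least $d_p\ge1$ with $h_p^TA^{d_p-1}B\ne0$, and these $P$ row vectors are linearly independent.

The last condition holds for any single nonzero $h_1$ when $(A,B)$ is controllable. Let $h_{p,i}$ be agent $i$'s part of $h_p$, and define
$$M_{p,i}(r)=\sup\Big\{h_{p,i}^T\xi(K+d_p):\ K\ge0,\ \xi(0)=0,\ \xi(k+1)-A_i\xi(k)\in\mathcal W_i\ \forall k,\ \sum_{k=0}^K\|\xi(k)\|^2\le r^2\Big\}.$$
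For each $K$ this is a convex program. Put $M_p=\sum_iM_{p,i}(r_i)$.

**Theorem 3.** Let Assumption 2 and (2) hold, and let the cloud be untrusted.

(a) If $\bar h_p>M_p$ for all $p$, then for all small $\delta$ some private protocol enforces (3) almost surely against all disturbances.

(b) If $\bar h_p<M_p$ for some $p$, then there is $\eta_0>0$ such that the following holds for all small $\delta$. For every private protocol, some fixed admissible disturbance sequence causes infinitely many violations of (3) with probability at least $1-4\delta^{\eta_0}$.

*Proof:* See the appendix. ∎

Part (a) concerns only the outputs in (3), and does not assert stability of the zero dynamics.

## VIII. Case Study

Consider $N$ areas of a power system with scalar imbalances
$$x_i(k+1)=ax_i(k)+u_i(k)+w_i(k),\qquad |w_i(k)|\le\bar w.$$
The total imbalance must always satisfy $|\sum_ix_i(k)|\le\bar h$. Let all areas use the same parameters, with $r\le\bar w$. Then $M_{1,i}(r)=\bar w+|a|r$, and the threshold in Theorem 3 is
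$$\bar h=N\bar w+N|a|\,\frac{2b\ln(1/\delta)}{\epsilon}.$$

A trusted cloud can add noise from Lemma 1 once, to $\sum_ix_i$, and needs only $N\bar w+|a|r+o(1)$. Independent noise at each agent raises the standard deviation of the total error by $\sqrt N$. For a hard constraint, however, every untrusted protocol pays the full factor $N$.

The finite-$\delta$ constants are not optimized. At the parameters $(\epsilon,\delta)=(\ln3,10^{-3})$ of [2], Lemma 1 with $d=L=1$ gives $R\approx39b$, while $r\approx12.6b$.

## IX. Conclusions

For repeated missions and small $\delta$, private safe control reduces to robust control against an explicit error set. With zero risk, that set is the product of the agents' error balls for an untrusted cloud, and their convex hull for a trusted one. Sharp limits at fixed $\delta$, and for uninterrupted operation of general nonlinear systems, remain open.

## X. Appendix

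We first prove three lemmas used in the impossibility results. The pairing in the first is the classical perfect packing argument for decreasing size distributions; see [19].

**Lemma 3** (*Packing*). Let $0<\rho'<\sqrt\gamma<1$ and $\Gamma>0$. There is an integer $\nu$ such that the following holds for all small $\delta$. If $g:\mathbb T\to[0,1]$ has $g(0)>\delta^{1/\nu}$ and $g(1)\le\delta^\gamma$, then there are $K\le\nu$ pairs $(s_l,s_l')\in\mathbb T^2$ with
$$\sum_l(s_l'-s_l)^2\le\Big(\frac\Gamma{2\Lambda}\Big)^2,\tag{4}$$
$$\prod_lg(s_l)\ge\delta^{1-1/\nu},\qquad\prod_lg(s'_l)\le e^{-\Gamma\rho'}\prod_lg(s_l).\tag{5}$$

*Proof:* Fix $\rho''\in(\rho',\sqrt\gamma)$. Let $\nu$ be a power of two so large that
$$2\sqrt\gamma\,\nu-5\sqrt\nu>2\rho''(\nu+1).\tag{6}$$
Put $V=-\Lambda^{-1}\ln g\in[0,\infty]$ and $\bar a=\lfloor\gamma\nu\rfloor$. For $a\in[\bar a]$, let $T_a>0$ be the first point of $\mathbb T$ at which $V\ge a/\nu$. For $a\in[\bar a-1]$, set $D_a=T_{a+1}-T_a+\nu^{-2}$. Then $\sum_aD_a\le1+1/\nu$.

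Regard $a$ as an item of size $a+2$ and weight $w_{a+2}=(2\rho''\nu D_a)^{-2}$. Set $w_0=w_1=w_2=0$. The largest size is $\bar p=\bar a+1\in[\gamma\nu,\nu]$.

*Step 1: Some multiset of items has total size at most $\nu$ and total weight greater than one.* Suppose not. We claim that
$$\sum_{p=0}^{p'}w_p\le\sum_{p=0}^{p'}\frac p\nu\qquad\text{for }0\le p'\le\bar p.\tag{7}$$
For $p'\ge1$, let $q$ be the least power of two with $q\ge p'$. For $p\in[q-p',p']$, taking $\nu/q$ copies each of sizes $p$ and $q-p$ gives $w_p+w_{q-p}\le q/\nu$. Summing shows that the $w_p$ total at most $\sum p/\nu$ on this interval. Induction handles $[0,q-p'-1]$ and proves (7).

Convexity gives $w_p^{-1/2}\ge\frac32(p/\nu)^{-1/2}-\frac12w_p(p/\nu)^{-3/2}$ for $p\ge3$. By (7) and summation by parts, $\sum_{p=1}^{\bar p}w_p(p/\nu)^{-3/2}\le\sum_{p=1}^{\bar p}(p/\nu)^{-1/2}$. Hence
$$2\rho''(\nu+1)\ge\sum_{p=3}^{\bar p}w_p^{-1/2}\ge\sqrt\nu\Big(\sum_{p=1}^{\bar p}p^{-1/2}-\tfrac32(1+2^{-1/2})\Big)\ge\sqrt\nu\,(2\sqrt{\bar p}-5).$$
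This contradicts (6).

*Step 2: Constructing the pairs.* Let $a_1,\dots,a_K$ be the multiset, with total weight $w>1$. Let $\Delta_l$ be $(\Gamma/2\Lambda)\sqrt{w_{a_l+2}/w}$, rounded down to a multiple of $1/m$. Since $\nu^{-2}\le D_a\le2$, rounding changes it by a factor $1-o(1)$ uniformly in $g$. Also $0<\Delta_l\le\nu^{-2}$ for small $\delta$.

Walk left from $T_{a_l+1}$ in steps of $\Delta_l$ until the position is below $T_{a_l}$, shortening the last step if it would pass $0$. There are at most $D_{a_l}/\Delta_l$ steps, and $V$ falls by at least $1/\nu$ in total. Some step therefore has endpoints $s_l<s_l'$ with
$$V(s_l)<\frac{a_l+1}\nu,\qquad V(s_l')-V(s_l)\ge\frac{\Delta_l}{\nu D_{a_l}}=2\rho''\Delta_l\sqrt{w_{a_l+2}}.$$
Then (4) holds and $\sum_lV(s_l)\le1-1/\nu$. Moreover,
$$\Lambda\sum_l\big(V(s'_l)-V(s_l)\big)\ge(1-o(1))\Gamma\rho''\sqrt w\ge\Gamma\rho'.$$
This proves (5). ∎

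**Lemma 4.** Let $I\subset[N]$ be nonempty with indicator vector $\mathbf 1_I$. Put $\rho=\sum_{i\in I}\rho_i$, and suppose $\rho^2<\gamma<1$. In a probing experiment on a private protocol, let $E_j\subset G_j$ be determined by $H_j$, $c_j$, and the transcript of episode $j$. If $P_j^{\mathbf 1_I}(E_j)\le\delta^\gamma$ almost surely for all $j$, then
$$\limsup_j\mathbb E\,P_j^0(E_j)\le\delta^{\eta_1}\qquad\text{for }\delta<\delta_1.$$
Here $\eta_1,\delta_1>0$ depend only on $I$, $\gamma$, and $(\epsilon_i,\rho_i)_{i\in[N]}$.

*Proof:* Fix $\rho'\in(\rho,\sqrt\gamma)$ and put $\Gamma=(1+\sum_i\epsilon_i)/(\rho'-\rho)$. For $i\in I$, let $k_i=\lceil\Gamma\rho_i/\epsilon_i\rceil$. Then $\bar\epsilon=\sum_{i\in I}k_i\epsilon_i\le\Gamma\rho'-1$. Let $C=(\sum_{i\in I}k_i)e^{\bar\epsilon}$.

*Step 1: Limiting frequencies.* For $s\in\mathbb T$, let $Y_j(s)=1\{t_j=s\mathbf 1_I\}1_{E_j}$. Then $\mathbb E P_j^0(E_j)=(m+1)^N\mathbb EY_j(0)$.

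Pass to a subsequence along which $\mathbb EY_j(0)$ tends to its limit superior and $Y_j$ converges weakly in $L^2$ to a random function $g:\mathbb T\to[0,1]$. We have $\mathbb E[Y_j(1)\mid H_j]\le\delta^\gamma$. Testing against events in any fixed history shows that $g(1)\le\delta^\gamma$ almost surely.

Fix $K$ pairs satisfying (4) and a tolerance $\zeta>0$. By martingale convergence, there are $j_0$ and an $H_{j_0}$-measurable $\hat g:\mathbb T\to[0,1]$ that is uniformly within $\zeta$ of $g$ with probability at least $1-\zeta$.

By the Banach–Saks theorem, a weakly convergent sequence in $L^2$ has a subsequence whose Cesàro means converge in norm. We can thus choose successive finite sets of episodes $j_0<J_1<\dots<J_K$, with $|J_l|\ge1/\zeta$, such that each average $|J_l|^{-1}\sum_{j\in J_l}Y_j$ is uniformly within $\zeta$ of $g$ with probability at least $1-\zeta$.

*Step 2: A test.* For $j\in J_l$, define
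$$B_j=\Big\{\sum_{j'\in J_l,\ j'<j}Y_{j'}(s'_l)\le(\hat g(s_l')+2\zeta)|J_l|\Big\}.$$
On every outcome, counting gives
$$\frac1{|J_l|}\sum_{j\in J_l}1_{B_j}Y_j(s_l')\le\hat g(s'_l)+3\zeta.\tag{8}$$
Because (8) holds pointwise, it survives any effect that earlier perturbations have through the protocol's memory.

Draw independent uniform indices $j_l\in J_l$, and set
$$S_0=\Big\{\prod_l\hat g(s_l)>e^{\bar\epsilon}\prod_l\hat g(s'_l)\Big\},\qquad S_l=S_{l-1}\cap B_{j_l}\cap\{Y_{j_l}(s_l)=1\}.$$
We regard these events as fixed functions of the $c_j$, the labels, the indices, and the transcript. When all $K+1$ approximations hold, every $B_j$ occurs. Averaging over the indices gives
$$\mathbb P(S_K)\ge\mathbb E\Big[1_{S_0}\prod_l(\hat g(s_l)-2\zeta)_+\Big]-(K+1)\zeta.\tag{9}$$

*Step 3: A perturbation.* The $l$th shift adds $(s_l'-s_l)\xi_{j_l,i}1_{G_{j_l}}$ to the readings of each $i\in I$ in episode $j_l$. Let $\mathbb P_l$ be the law with the first $l$ shifts applied, so that $\mathbb P_0=\mathbb P$.

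On $G_{j_l}$, label $s_l\mathbf 1_I$ with the $l$th shift produces the same readings, through the end of that episode, as label $s_l'\mathbf 1_I$ without it. These labels are equally likely, and $S_{l-1}$, $B_{j_l}$, and $E_{j_l}$ do not involve $t_{j_l}$. Therefore
$$\mathbb P_l(S_l\mid H_{j_0})=\mathbb E_{l-1}\Big[1_{S_{l-1}}\frac1{|J_l|}\sum_{j\in J_l}1_{B_j}Y_j(s_l')\,\Big|\,H_{j_0}\Big].$$
The law of $H_{j_0}$ is unaffected by the shifts. Iterating with (8) yields
$$\mathbb P_K(S_K)\le\mathbb E\Big[1_{S_0}\prod_l(\hat g(s_l')+3\zeta)\Big].\tag{10}$$

The shifts do not depend on the transcript. By (2) and (4), agent $i$'s total shift has norm at most $\Gamma\rho_ir_i/(2\Lambda)\le k_ib_i$. Thus (1) gives $\mathbb P(S_K)\le e^{\bar\epsilon}\mathbb P_K(S_K)+C\delta$. Combining this with (9) and (10), and letting $\zeta\to0$, we obtain
$$\mathbb E\Big[\Big(\prod_lg(s_l)-e^{\bar\epsilon}\prod_lg(s_l')\Big)_+\Big]\le C\delta.\tag{11}$$

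*Step 4: Conclusion.* Take $\nu$ from Lemma 3. On $\{g(0)>\delta^{1/\nu}\}$, some family of at most $\nu$ pairs satisfies (4) and makes the integrand in (11) at least $\frac12\delta^{1-1/\nu}$. There are at most $\nu(m+1)^{2\nu}$ families. Markov's inequality and a union bound give
$$\limsup_j\mathbb EP_j^0(E_j)=(m+1)^N\mathbb Eg(0)\le(m+1)^N\big(1+2C\nu(m+1)^{2\nu}\big)\delta^{1/\nu}.$$
Since $m=\lceil\Lambda^2\rceil$, this is at most $\delta^{1/(2\nu)}$ for small $\delta$. ∎

**Lemma 5.** Let Assumption 1 hold, and let $\mathcal E$ be nonempty, bounded, and open. If the mission is not $\mathcal E$-robust, there are $p_0>0$ and a law on $\Omega\times\mathcal E$ under which every randomized causal controller fed $x+e$ fails with probability at least $p_0$.

*Proof:* Draw $\omega$ from a law with full support on $\Omega$. Independently, draw $e$ from the density $\psi\propto\operatorname{dist}(\cdot,\mathcal E^c)$. Let $X(\omega,u)=(x(0),\dots,x(L-1))$. Let $D(\omega,u)$ be the distance of the mission's trajectory from $\mathcal S$, capped at $1$. Define
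$$\Phi_L(\tilde y,u)=\mathbb E_\omega\big[\psi(\tilde y-X(\omega,u))D(\omega,u)\big],\qquad \Phi_k=\int\min_{u(k)\in\mathcal U}\Phi_{k+1}\,d\tilde y(k).$$
Each $\Phi_k$ is a nonnegative, continuous, compactly supported function of the measurements and inputs before time $k$. Put $p_0=\Phi_0$.

For a deterministic controller $\pi$ and fixed $\omega$, the map $e\mapsto\tilde y$ is a triangular shear and preserves Lebesgue measure. The failure probability is thus at least $\int\Phi_L(\tilde y,\pi(\tilde y))\,d\tilde y\ge p_0$. Conditioning extends this to randomized controllers.

Suppose $p_0=0$. By continuity, $\Phi_k=0$ implies $\min_{u(k)}\Phi_{k+1}=0$ for every $\tilde y(k)$. Choosing lexicographically least minimizers gives a Borel controller with $\Phi_L(\tilde y,\pi(\tilde y))=0$ for all $\tilde y$. By full support and continuity in $\omega$, it succeeds for all $(\omega,e)\in\Omega\times\mathcal E$, a contradiction. ∎

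**Proof of Lemma 1:** Put $\chi(s)=\big(1-(s-R+\sigma)_+^2/\sigma^2\big)_+$ and $\chi_W=\chi(\|e_W\|)$. Fix a horizon $T$ divisible by $L$, and use the windows contained in it. Let $\mu$ have density
$$p(e)\propto e^{-\|e\|^2/(2\sigma^2)-U(e)},\qquad U=-2\sum_W\ln\chi_W.$$
Then (ii) holds.

Harris's inequality [20] states that a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance. Under the Gaussian law, the radii $\|e(k)\|$ are independent, and $e^{-U}$ is nonincreasing in them. So every nondecreasing function of the radii has no larger mean under $\mu$ than under the Gaussian law. The same is true if one factor $\chi_W^2$ is omitted.

Given the radii, the directions are independent and uniform. This proves (iii). Fix $\|v\|\le b\le\sigma$. The conditional mean of $e^{t\langle e,v\rangle}$ is nondecreasing in the radii, so the Gaussian Chernoff bound gives
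$$\mu\big(\langle e,v\rangle>\sigma b\sqrt{2\ln(2/\delta)}\big)\le\delta/2.\tag{12}$$

Let $Z_W=\chi_W^{-2}1\{\|e_W\|\ge R-2\sigma\}$. By Gaussian concentration, the event in this definition has Gaussian probability at most $p_1=\delta/(200L^2)$. If $\mu'$ omits the factor $\chi_W^2$, then
$$\mathbb E_\mu Z_W\le\frac{\mu'(\|e_W\|\ge R-2\sigma)}{\mathbb E_{\mu'}\chi_W^2}\le\frac{p_1}{1-p_1}=:p_2.$$

The function $-2\ln\chi_W$ vanishes for $\|e_W\|\le R-\sigma$. Where finite, it is $C^1$ and piecewise $C^2$, with gradient norm at most $4/(\sigma\chi_W)$ and Hessian norm at most $8/(\sigma\chi_W)^2$. Also, $\chi$ is $(2/\sigma)$-Lipschitz. Define
$$\Theta_1=\langle\nabla U(e),v\rangle,\qquad\Theta_2=16\sigma^{-2}\sum_W\|v_W\|^2Z_W.$$
Suppose $\Theta_2\le1$. Along the segment from $e$ to $e+v$, each $\chi_W$ stays at least half its initial value, and it stays equal to $1$ if $Z_W=0$. Taylor's theorem gives $U(e+v)-U(e)\le\Theta_1+\Theta_2$.

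Each time lies in at most $L$ windows. The contributions of different times to $\Theta_1$ are orthogonal, by symmetry under $e(k)\mapsto-e(k)$. Hence
$$\mathbb E\Theta_1^2\le16L^2p_2b^2/\sigma^2,\qquad\mathbb E\Theta_2\le16Lp_2b^2/\sigma^2.$$
Both $\Theta_1$ and $\Theta_2$ are therefore at most $b/(2\sigma)$, except with probability at most $96L^2p_2\le\delta/2$. Together with (12), this shows that with probability at least $1-\delta$,
$$\ln\frac{p(e)}{p(e+v)}\le\frac b\sigma\Big(\sqrt{2\ln(2/\delta)}+\frac32\Big)\le\epsilon.$$
Applying this to $-v$ gives (i) on the horizon $T$.

Finally, take a subsequential weak limit as $T\to\infty$ in the compact product of closed balls of radius $R$. Properties (ii) and (iii) persist. The privacy inequality persists for continuous $[0,1]$-valued functions of finitely many coordinates. These approximate every Borel indicator in $L^1$ of the sum of the two laws, which proves (i). For disjoint windows, the limit is a product measure. ∎

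**Proof of Lemma 2:** Constants $C$ depend only on the norm, $\eta$, and $\epsilon$. The normalizing constant of the density $p$ is at least the volume of $\{|e|_*\le\eta\}$. Put $a=2\Lambda/\epsilon$, and take $\delta$ so small that $a\eta\ge2$.

Consider one block with shift $v\ne0$. Put $s=a|v|_*\le1$ and $\tau=\Lambda s^2$. Primes denote evaluation at $e+v$. Then $|\varphi'-\varphi|\le s/a$ and $|\chi'-\chi|\le s/(a\eta)\le s/2$.

Let $G=\{\chi\ge s\}$. Off $G$, we have $\chi,\chi'\le2s$ and $\varphi^2,\varphi'^2\ge1+\eta$, so
$$\int_{G^c}(p+p')\le Cs^2\delta^{1+\eta}.$$
On $G$, the privacy loss $\mathcal L=\ln(p/p')$ satisfies $a|\mathcal L|\le2\Lambda\varphi s+Cs/\chi$. Since $a\ge1$, Taylor's theorem gives
$$e^{a\mathcal L}\le1+a(1-e^{-\mathcal L})+(a\mathcal L)^2e^{a|\mathcal L|}.$$
Integrating against $p$ over $G$, and using $s/\chi\le1$, we find
$$\int_Gpe^{a\mathcal L}\le1+a\int_{G^c}p'+Cs^2e^\tau\int_{|e|_*\le3}(1+\Lambda^2\varphi^2)e^{-\Lambda(\varphi-s)^2}de.$$
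In polar coordinates for the norm, the last integral is at most $C\sqrt\Lambda(1+\tau)$. For small $\delta$, uniformly in $s$, it follows that
$$\int_Gpe^{a\mathcal L}\le1+C\Lambda^{-1/2}(\tau+\tau^2)e^\tau\le e^{(1+\eta)\tau}.$$

Across blocks, $\sum_js_j^2\le1-\eta$. A union bound and Markov's inequality give, on every finite horizon,
$$\mathbb P\Big[\sum_j\mathcal L_j>\epsilon\Big]\le C\delta^{1+\eta}+e^{-2\Lambda+(1-\eta^2)\Lambda}\le\delta.$$
Replacing $v$ by $-v$ and approximating events by cylinder sets completes the proof. ∎

**Proof of Theorem 1:** For a trusted cloud, we may decrease $\gamma$ so that $\gamma<1$. Let $p^0$ and $p^1$ be densities of $P_j^0$ and $P_j^{\mathbf 1}$ with respect to their average. Put $E_j=G_j\cap\{p^1<\delta^\gamma p^0\}$. Then $P_j^{\mathbf 1}(E_j)\le\delta^\gamma$ and $\theta_j1_{G_j}\le P_j^0(E_j)$. Apply Lemma 4 with $I=[N]$.

For an untrusted cloud, we use the product structure of transcripts, as in communication complexity [21]. Condition on $H_j$ and $c_j$. Form a reference law by replacing each agent's kernel, at each time of the episode, by the average of its kernels for labels $0$ and $1$. For $t\in\{0,1\}^N$, the law $P_j^t$ then has density $\prod_ip_i^{t_i}$. Here $p_i^{t_i}$ is the product of agent $i$'s one-step densities, chosen jointly measurably.

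Choose $\gamma_i\in(\rho_i^2,1)$ with $\sum_i\gamma_i\le\gamma$, and put $E_{j,i}=G_j\cap\{p_i^1<\delta^{\gamma_i}p_i^0\}$. The product form gives $P_j^{\mathbf 1_{\{i\}}}(E_{j,i})\le\delta^{\gamma_i}$. On $G_j\setminus\bigcup_iE_{j,i}$, we have $\prod_ip_i^0\le\delta^{-\gamma}\prod_ip_i^1$. Thus $\theta_j1_{G_j}\le\sum_iP_j^0(E_{j,i})$. Apply Lemma 4 with each $I=\{i\}$, and reduce the exponent to absorb the factor $N$. ∎

**Proof of Theorem 2:** (a) For an untrusted cloud, use Algorithm 1, which is private by Lemma 1. A correctly sensed mission can fail only if its noise block lies outside $\lambda\mathcal E$. For small $\delta$, we have $\|e_i\|\le R_i<\lambda r_i$, which settles $\alpha=\infty$.

For finite $\alpha$, failure requires $\sum_i\|e_i\|^2/\sigma_i^2\ge(1-o(1))2\lambda^2\alpha\Lambda$. The left side is stochastically dominated by a chi-squared variable with $nL$ degrees of freedom. The risk is thus at most $\delta^{\lambda^2\alpha-o(1)}\le\delta^\alpha$.

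For a trusted cloud, take $|e|_*=\sum_i\|e_i\|/r_i$ in Lemma 2. Add $e^j/\sqrt{1-\eta}$ to the readings in mission $j$, and apply the robust controller. An admissible shift of agent $i$ has $\sum_j|v^j|_*^2\le(\epsilon_i/2\Lambda)^2$, so the protocol is private.

We always have $|e^j|_*<1+3\eta$. For $\alpha<1$, we also have $\mathbb P[|e^j|_*\ge\sqrt\alpha+3\eta]\le C\delta^{(\sqrt\alpha+2\eta)^2}\le\delta^\alpha$. It suffices to choose $\eta$ so that $\min\{1,\sqrt\alpha\}+3\eta<\lambda\sqrt{1-\eta}\,\min\{1,\sqrt\alpha\}$.

(b) Let a private protocol have risk $\beta$. Take $p_0$ and the law from Lemma 5, which do not depend on $\delta$. Use the missions as episodes, and draw $c_j=(\omega^j,e^j)$ from that law. Let the readings be
$$y_i=x_i+(1-t_{j,i})e_i^j,$$
where $x$ is the true state under $\omega^j$ and the applied inputs. This is a probing experiment with $\xi_{j,i}=-e_i^j$. Let $F_j$ be the event that mission $j$ fails.

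Given $H_j$ and $t_j=0$, the protocol is a randomized controller fed $x+e^j$. Given $t_j=\mathbf 1$, it reads the true states. Hence
$$p_0\le\mathbb EP_j^0(F_j)\le\delta^{-\gamma}\mathbb EP_j^{\mathbf 1}(F_j)+\mathbb E\theta_j\le\delta^{-\gamma}\beta+\mathbb E\theta_j.$$

Choose a compact subset of $\mathcal E$ that contains $e^j$ with probability at least $1-p_0/2$. Cover it by finitely many sets $\{\|e_i\|<\rho_ir_i\ \forall i\}$, each satisfying the hypothesis of Theorem 1 with a common $\gamma<\alpha$. Since $0\le\theta_j\le1$, that theorem gives $\limsup_j\mathbb E\theta_j\le p_0/2+o(1)$, uniformly over protocols. Therefore $\beta\ge\delta^\gamma p_0/4>\delta^\alpha$ for small $\delta$.

For the statement about the first mission, run this argument with $j=1$ and $\frac12\mathcal E_\infty$. Replace the events in the proof of Theorem 1 by $G_1\cap\{p^1=0\}$ or $G_1\cap\{p_i^1=0\}$. The relevant distance now has $\rho<1/2$, so (1) bounds their $P_1^0$-probabilities by $O(\Lambda\delta^{1-2\rho})=o(1)$. On $G_1$ and outside these events, $P_1^0$ is absolutely continuous with respect to $P_1^{\mathbf 1}$. Zero failure probability would give $p_0\le p_0/2+o(1)$, a contradiction. ∎

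**Proof of Theorem 3:** Each $M_{p,i}$ is finite and nondecreasing. Scaling trajectories gives $M_{p,i}(sr)\ge sM_{p,i}(r)$ for $s\in[0,1]$, so it is continuous for $r>0$.

(a) Choose $\lambda>1$ with $\sum_iM_{p,i}(\lambda r_i)\le\bar h_p$ for all $p$. Choose $L$ so that each $\mathcal W_i$ contains the closed ball of radius $\lambda r_i/\sqrt L$. Agents add noise from Lemma 1, with all intervals of length $L$ as windows. For small $\delta$, we have $R_i\le\lambda r_i$.

At time $k$, call an admissible disturbance sequence *consistent* if, under the inputs already applied, each agent's states are within $\ell_2$ distance $R_i$ of its messages over the last $\min\{L,k+1\}$ times. The true sequence is consistent. Write
$$h_p^Tx(k+d_p)=h_p^TA^{d_p-1}Bu(k)+D_p,$$
where $D_p$ depends only on past inputs and the disturbances. By Assumption 2, the cloud can choose $u(k)$ to cancel the midpoint of the consistent values of $D_p$, simultaneously for all $p$. If no sequence is consistent, it sets $u(k)=0$.

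Let $\xi$ be the zero-input response to half the difference of two consistent sequences. Half the difference of their values of $D_p$ is $\sum_ih_{p,i}^T\xi_i(k+d_p)$. By symmetry and convexity, $\xi_i$ is driven by disturbances in $\mathcal W_i$. Its norm on the window is at most $R_i$.

If the window starts at $0$, then $\xi_i$ is feasible for $M_{p,i}(R_i)$. Otherwise, some time $k_0$ in the window has $\|\xi_i(k_0)\|\le R_i/\sqrt L$, so $\xi_i(k_0)\in\mathcal W_i$. Replacing the earlier trajectory by one step from $0$ to $\xi_i(k_0)$ again gives a feasible trajectory.

Thus $|h_p^Tx(k+d_p)|\le\sum_iM_{p,i}(R_i)\le\bar h_p$. Before time $d_p$, the output depends only on the disturbances, and is bounded by the case $K=0$ of the definition.

(b) By scaling and prepending zeros, choose $\rho<1$, a common $K$, and trajectories $\xi_i$ feasible for $M_{p,i}(\rho r_i)$, such that $\sum_ih_{p,i}^T\xi_i(K+d_p)>\bar h_p$. Let $w_i^*$ be their disturbances.

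Divide time into periods of length $K+d_p+1$. Let episode $j$ be the first $K+1$ times of period $j$. Let $c_j$ be a uniform sign, and apply the admissible disturbance $c_jt_{j,i}w_i^*$ to agent $i$ during period $j$. By linearity, the true states form a probing experiment with $\xi_{j,i}=c_j\xi_i$.

At the last time of period $j$, the constrained output equals
$$O_j+c_j\sum_it_{j,i}h_{p,i}^T\xi_i(K+d_p).$$
By the definition of $d_p$, the term $O_j$ is determined by $H_j$ and the inputs during the episode. A violation therefore occurs whenever $t_j=\mathbf 1$ and $F_j=\{c_jO_j\ge0\}$ holds.

The law $P_j^0$ does not depend on $c_j$, so $\mathbb E[P_j^0(F_j)\mid H_j]\ge1/2$. Taking $\gamma=N>N\rho^2$, we obtain
$$\mathbb P[\text{violation in period }j\mid H_j]\ge(m+1)^{-N}\delta^N\Big(\frac12-\mathbb E[\theta_j\mid H_j]\Big).$$

By Theorem 1, Markov's inequality, and the reverse Fatou lemma, $\mathbb E[\theta_j\mid H_j]\le1/4$ for infinitely many $j$ with probability at least $1-4\delta^{\eta_0}$. On that event, the conditional violation probabilities have infinite sum. Lévy's conditional Borel–Cantelli lemma [22] states that adapted events occur infinitely often almost surely on the set where this sum diverges. Finally, the disturbances are independent of the protocol's randomness, so some fixed realization achieves at least the same probability. ∎
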